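# Between Retrieval and Generation: A Sharp Threshold for Consistent Decoding in LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be asked for a correct answer or for a sample of language. Trauger and Tewari showed that consistent decoding takes exponential time for the first goal, measured by the N-gram Hamming loss, while a single sample suffices for the second, measured by cross entropy. We study the whole trade-off, in which the goal is a bounded sequence loss plus $\lambda$ times cross entropy. Every loss has a threshold $\lambda_*$. Above it, an exactly consistent decoder needs only a constant expected number of sampled sequences, whatever the sequence length and vocabulary. Below it, no decoder that works from samples is consistent. If the loss depends little on an initial fraction of the tokens, then every consistent decoder below the threshold needs exponentially many next-token queries. For the normalized N-gram Hamming loss on a vocabulary $\mathcal V$, the threshold tends to $(1-|\mathcal V|^{-N})/4$. At that same point, the excess risk changes from linear in the training error to its square root.

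## 1 Introduction

A trained language model supplies next-token probabilities, and a decoder turns them into text. The decoder is *consistent* for a goal if its risk becomes optimal as these probabilities become correct. This is a form of surrogate loss consistency (Bartlett et al., 2006).

Trauger and Tewari (2025) brought this question to decoding and found a dichotomy. For information retrieval, modeled by the N-gram Hamming loss, no polynomial-time decoder is consistent for all distributions. For creative generation, modeled by cross entropy, random sampling is always consistent. They concluded that the decoder should follow the user's intent. Most intents involve both goals, however, and the two extremes do not tell us which of those can be served efficiently.

Several lines of work are close to this question. Minimum Bayes risk decoding approximates the retrieval optimum from samples (Kumar and Byrne, 2004), and Ichihara et al. (2025) prove an $O(n^{-1/2})$ regret bound for it. Papagiannis et al. (2026) derive the optimal output distribution for a verifier under entropy and plausibility constraints. Aminian et al. (2025) study a forward KL penalty, which is equivalent to ours, as a training objective. To our knowledge, the cost of consistently decoding a mixture of the two goals has not been determined.

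We show that this cost has a sharp threshold. The threshold is the weight below which the optimal decoder must sometimes output a sequence that the true distribution never produces. Above it, we sample the optimal output distribution exactly, at a constant multiple of the cost of random sampling. This is possible even though the risk of a single sequence is already a sum of exponentially many terms. Below it, we prove exponential lower bounds for a class of losses that includes N-gram Hamming loss and edit distance.

Our proofs borrow several ideas. The form of the optimum for a fixed reward is known (Honda and Takemura, 2010; Grill et al., 2020), and its harmonic-mean criterion is the condensation criterion of Kingman (1978). Our decoder uses a Bernoulli factory, which makes an exact coin from samples of an unknown distribution (Keane and O'Brien, 1994; Nacu and Peres, 2005). Dughmi et al. (2017) use such factories to sample entropy-regularized optima. Koskela et al. (2025) build one for smooth functions of one parameter by randomized debiasing (Rhee and Glynn, 2015). We have $|\mathcal V|^L$ parameters, so we combine debiasing with the jackknife (Quenouille, 1956) to obtain a cost independent of dimension. Our lower bound adapts the positivity argument of Keane and O'Brien to next-token queries.

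Sections 2 and 3 give the model and define the threshold. Section 4 states the main theorem, and Section 5 applies it to specific losses. Proofs are in Appendix B.

## 2 Notation and background

Let $\mathcal V$ be a finite vocabulary containing $0$ and $1$, and let $\mathcal Y=\mathcal V^L$. A *loss* is any function $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ with $\ell(y,y)=0$. We write $p$ for the true distribution and $\hat p$ for the predictor. The input is suppressed, since our bounds are uniform and can be averaged over inputs. The letter $C$ and exponents written $O(1)$ denote absolute constants.

### 2.1 Expected risk

The risk and the regret of an output $a$ are
$$r_p(a)=\sum_y p(y)\ell(a,y),\qquad \Delta_p(a)=r_p(a)-\min_b r_p(b).$$
For an output distribution $q$ and a weight $\lambda>0$, define
$$R_\lambda(q,p)=\sum_a q(a)r_p(a)+\lambda\sum_y p(y)\log\frac1{q(y)} .$$
The excess risk is $\mathcal E_\lambda(q,p)=R_\lambda(q,p)-\min_{q'}R_\lambda(q',p)$.

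Both terms are convex in $q$, so these goals trace out the Pareto frontier between retrieval and generation. The goals of Trauger and Tewari are its endpoints, $\lambda=0$ and $\lambda=\infty$.

### 2.2 Decoders

A *decoder* $\mathcal D$ is a randomized algorithm that knows $\ell$ and $\lambda$ and halts almost surely. In one *query*, it names any prefix and receives the whole next-token distribution there. Its output distribution is $\mathcal D(\hat p)$.

A *sampling decoder* sees only independent sequences drawn from $\hat p$, each of which costs $L$ queries. Running time counts queries, loss evaluations, uniform random draws and real arithmetic operations.

## 3 Problem setup

A decoder is *consistent* if $\mathcal E_\lambda(\mathcal D(\hat p^i),p)\to0$ whenever $\mathrm{KL}(p\|\hat p^i)\to0$. By the chain rule, this divergence is the total excess next-token cross entropy. Our lower bounds on consistent decoders use only the case $\hat p^i=p$, which forces $\mathcal D(p)$ to be optimal.

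Let $\Lambda(p)$ be the harmonic mean of the regret of a sample, and define the **threshold** as its supremum:
$$\Lambda(p)=\Big(\mathbb E_{y\sim p}\frac1{\Delta_p(y)}\Big)^{-1},\qquad \lambda_*=\sup_p\Lambda(p)\in[0,1].$$
Here $\Lambda(p)=0$ if $\Delta_p$ vanishes anywhere on the support of $p$.

The *gap* $g(p)$ is the smallest $g\ge0$ with $\lambda\,\mathbb E_p[1/(\Delta_p+g)]\le1$. It is positive exactly when $\lambda>\Lambda(p)$. Jensen's inequality gives
$$\Lambda(p)\le\mathbb E_p\Delta_p,\qquad g(p)\ge\lambda-\mathbb E_p\Delta_p.\tag{1}$$

Let $d(a,b)=a\log(a/b)-a+b\ge0$, with $d(0,b)=b$.

**Lemma 3.1.** *With $s=\Delta_p+g(p)$,*
$$\mathcal E_\lambda(q,p)=\sum_y d\big(\lambda p(y),\,q(y)s(y)\big).$$
*If $\lambda>\Lambda(p)$, the unique optimum is $q=\lambda p/s$. If $\lambda<\Lambda(p)$, every optimum puts mass $1-\lambda/\Lambda(p)$ outside the support of $p$.*

Consistent decoders always exist when cost is ignored.

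**Proposition 1.** *The decoder that queries every prefix and samples an optimum for $\hat p$ has excess risk at most $\lambda\,\mathrm{KL}(p\|\hat p)+\sqrt{2\,\mathrm{KL}(p\|\hat p)}$.*

Both statements are proved in Appendix B.1.

## 4 Consistency for mixed goals

Let $\omega(k)$ be the most that $\ell(a,y)$ can change when the first $k$ tokens of $a$ and of $y$ are replaced arbitrarily.

**Theorem 4.1 (Sharp threshold).** *Let $\ell$ be any loss and let $0<\lambda\ne\lambda_*$. Put*
$$\beta=\frac{|\lambda-\lambda_*|}{\max\{\lambda,\lambda_*\}},\qquad \delta=\frac{\beta^2e^{-16/\lambda}}{16}.$$

*(a) If $\lambda>\lambda_*$, there is a consistent sampling decoder that draws at most $\delta^{-C}$ sequences in expectation. Its expected running time is polynomial in $1/\delta$, $L$ and $|\mathcal V|$. For all $p$ and $\hat p$,*
$$\mathcal E_\lambda(\mathcal D(\hat p),p)\le\lambda\delta^{-C}\,\mathrm{KL}(p\|\hat p).$$

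*(b) If $\lambda<\lambda_*$, no sampling decoder is consistent, however many sequences it draws.*

*(c) If $\lambda<\lambda_*$ and $\omega(k)\le\delta$, every consistent decoder makes at least $\delta|\mathcal V|^k$ queries in expectation on some $p$. This remains true when only distributions of full support are allowed.*

The number $\delta$ depends only on $\lambda$ and $\lambda_*$. Thus, for losses with $\omega(k)=O(k/L)$, the query cost is $O(L)$ at any fixed distance above the threshold and $|\mathcal V|^{\Omega(L)}$ at any fixed distance below it.

Part (c) needs some condition on the loss, since a loss that reads only the first token can always be decoded with $L$ queries. The theorem is proved in Appendix B.5 from the results below.

### 4.1 Exact decoding from a constant number of samples

Our decoder is optimal on every distribution whose gap is not too small. This guarantee applies on both sides of the threshold.

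**Theorem 4.2.** *For every loss, every $\lambda>0$ and every $M\ge\max\{2,1/\lambda\}$, there is a sampling decoder $\mathcal D_M$ with the following properties. On every predictor, it draws at most $M^C$ sequences in expectation and runs in expected time polynomial in $M$, $L$ and $|\mathcal V|$. If $g(p)\ge\lambda/M$, then for every $\hat p$,*
$$\mathcal E_\lambda(\mathcal D_M(\hat p),p)\le\lambda M^C\,\mathrm{KL}(p\|\hat p).$$

The decoder, given in Appendix A, is a rejection sampler. Its acceptance probabilities depend on the whole distribution, so it never computes them. It uses the following lemma to flip coins with exactly those probabilities. For $m\in\mathbb R^{\mathcal Y}$, write $|m|=\sum_y m_y$.

**Lemma 4.3 (Dimension-free coin).** *Let $F$ map the probability simplex to $[\eta,1-\eta]$, where $\eta>0$. Suppose that $\Phi(m)=|m|F(m/|m|)$ extends to a $C^4$ function near the simplex, with all partial derivatives of order at most four bounded by $A\ge1$ on the simplex. Then a coin of bias exactly $F(p)$ can be made from at most $2\lceil108A/\eta\rceil$ expected samples of $p$.*

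The proofs are in Appendices B.2 and B.3.

### 4.2 From the threshold to a uniform gap

Above the threshold every gap is positive, but it might seem possible for gaps to be exponentially small in $L$. The next lemma rules this out. It also supplies the hard distributions below the threshold.

**Lemma 4.4 (Trimming).** *Let $0<\mu\le2$, $0<\beta\le1$ and $\tau=\beta e^{-16/\mu}$. Suppose $0\le g\le\beta\tau/4$ and $\mu\,\mathbb E_p[1/(\Delta_p+g)]\le1$. Then some distribution $p'$ has $\Lambda(p')\ge\mu(1-\beta/4)$ and satisfies $\Delta_{p'}\ge\tau/2$ throughout its support.*

Removing sequences of small regret changes the risks of all the others. The proof in Appendix B.4 finds a scale at which this effect is harmless.

## 5 Consistency for N-gram Hamming loss

With $W=L-N+1$, the normalized N-gram Hamming loss is
$$\ell(a,y)=\frac1W\sum_{i=1}^W\mathbf 1\{a_{i:i+N-1}\ne y_{i:i+N-1}\}.$$
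It satisfies $\omega(k)\le k/W$.

### 5.1 The value of the threshold

**Theorem 5.1.** *Let $\lambda_c=(1-|\mathcal V|^{-N})/4$. Then*
$$\lambda_c-O(N/L+L^{-1/3})\le\lambda_*\le\lambda_c.$$
*For $\lambda>\lambda_c$ and every $L$, a consistent decoder draws at most $\big(8\lambda/(\lambda-\lambda_c)\big)^C$ sequences in expectation. For fixed $\mathcal V$, $N$ and $0<\lambda<\lambda_c$, every consistent decoder needs $|\mathcal V|^{\Omega(L)}$ expected queries.*

The proof is in Appendix B.6.

### 5.2 Approximate decoding

Above $\lambda_c$, a fixed expected budget gives zero excess risk on the true distribution, and training error passes to excess risk linearly. Both properties fail below $\lambda_c$, in a way that is visible at finite accuracy.

**Theorem 5.2.** *Fix $\mathcal V$, $N$ and $0<\lambda<\lambda_c$. There is $c>0$ such that the following hold for all large $L$.*

*(a) Let $e^{-cL}\le\varepsilon\le c$. A decoder with $\mathcal E_\lambda(\mathcal D(p),p)\le\varepsilon$ for all $p$ makes at least $c/\varepsilon^2$ expected queries on some $p$.*

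*(b) Let $0<\varepsilon\le c$. For every decoder, regardless of cost, there are $p$ and $\hat p$ with $\mathrm{KL}(p\|\hat p)\le\varepsilon^2/c$ and $\mathcal E_\lambda(\mathcal D(\hat p),p)>\varepsilon$.*

Part (b) matches the square root in Proposition 1. The proof is in Appendix B.7.

### 5.3 Temperature scaling and other losses

*Temperature scaling is inconsistent for every $0<\lambda<\infty$.* Put mass $1-t$ on $0^L$ and mass $t$ on $1^L$. As $t\to0$, Lemma 3.1 gives $1^L$ mass asymptotic to $t\lambda/(1+\lambda)$. Raising next-token probabilities to a fixed power $\gamma>0$ gives it mass asymptotic to $t^\gamma$.

*The 0-1 loss has threshold zero.* More generally, let $\ell$ indicate that two sequences have different final answers, and let $t$ be the largest probability of an answer. The regret vanishes on a set of mass at least $t$ and never exceeds $t$. Hence $\Lambda(p)=0$, and by (1),
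$$g(p)\ge\max\{\lambda t,\lambda-t\}\ge\frac{\lambda^2}{1+\lambda}.$$
Theorem 4.2 therefore gives a consistent decoder with $(2+1/\lambda)^C$ expected samples. For this loss, any fixed positive weight on generation removes the exponential barrier of Trauger and Tewari.

*Edit distance has both phases.* Edit distance divided by $L$ has $\omega(k)\le2k/L$. Appendix B.8 shows that $\lambda_*\ge1/9$ when $|\mathcal V|\ge4$ and $3$ divides $L$.

## 6 Conclusion and future work

The retrieval and generation goals of Trauger and Tewari lie on opposite sides of a phase transition. When the optimum stays inside the support for every distribution, with some slack in $\lambda$, it can be sampled exactly at a constant multiple of the cost of random sampling. When it can leave the support, samples no longer suffice, and common losses require exponentially many queries.

We have not settled the critical case $\lambda=\lambda_*$. Our exponent $C$ is large, so the decoder is not yet practical, and finding its best value is a natural next step. It also remains open to extend Theorem 5.2 to general losses.

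## A Notes: the decoder $\mathcal D_M$

We replace the singular part of $1/u$ by a Taylor polynomial:
$$\varphi(u)=\begin{cases}1/u,&u\ge1/M,\\ M\sum_{j=0}^4(1-Mu)^j,&u<1/M.\end{cases}$$
This function is $C^4$, positive and strictly decreasing, and $\varphi(1)=1$. Since $0\le r_p/\lambda\le M$, there is a unique $c(p)\in[1-M,1]$ for which the weights
$$w_p(y)=\varphi\big(c(p)+r_p(y)/\lambda\big)$$
satisfy $\mathbb E_pw_p=1$. The weights lie between $1/(1+M)$ and $B=\varphi(1-M)=M^{O(1)}$.

**Algorithm 1.** Repeat the following steps.

1. Draw $y$ from $\hat p$.
2. Using fresh samples and Lemma 4.3, flip a coin of bias $w_{\hat p}(y)/(2B)$.
3. On heads, output $y$ and stop.

## B Proofs and examples

### B.1 Proofs of Lemma 3.1 and Proposition 1

Let $\nu$ be any number such that $s=r_p-\nu$ is nonnegative everywhere and positive on the support of $p$. Expanding $d$ gives
$$R_\lambda(q,p)=\nu+\lambda+\lambda\,\mathbb E_p\log\frac{s}{\lambda p}+\sum_y d\big(\lambda p(y),q(y)s(y)\big).\tag{2}$$
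The last sum vanishes exactly when $qs=\lambda p$.

Take $\nu=\min r_p-g(p)$. If $g(p)>0$, the unique solution $q=\lambda p/s$ has total mass one. If $g(p)=0$, the equation fixes $q$ on the support of $p$, with total mass $\lambda/\Lambda(p)\le1$. The remaining mass can go on a minimizer of $r_p$, where $s=p=0$. This proves the lemma.

For the proposition, assume the divergence is finite. Let $t$ be the total variation distance between $p$ and $\hat p$, so that $|r_p-r_{\hat p}|\le t$. Let $\hat q$, $\hat\nu$ and $\hat s$ be the objects above for $\hat p$. From $\hat q\hat s=\lambda\hat p$ we get
$$R_\lambda(\hat q,p)\le\hat\nu+\lambda+t+\lambda\,\mathbb E_p\log\frac{\hat s}{\lambda p}+\lambda\,\mathrm{KL}(p\|\hat p).$$
Now apply (2) with $\nu=\hat\nu-t$, for which $s\ge\hat s$. It gives
$$\min_qR_\lambda(q,p)\ge\hat\nu+\lambda-t+\lambda\,\mathbb E_p\log\frac{\hat s}{\lambda p}.$$
Subtract and use Pinsker's inequality. ∎

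### B.2 Proof of Lemma 4.3

Let $Y_1,Y_2,\dots$ be samples from $p$, and let $m^{(n)}$ be the count vector of the first $n$. Set $\Phi(0)=0$, $a_n=\mathbb E\Phi(m^{(n)})$ and $K=\lceil108A/\eta\rceil$.

**Step 1: small unbiased estimators of second differences.** For $n\ge2$, write $m=m^{(n)}$, $i=Y_1$ and $j=Y_2$. With $e_i$ the unit vectors, define
$$S_n=\Phi(m)-\Phi(m-e_i)-\Phi(m-e_j)+\Phi(m-e_i-e_j).$$
Its mean is $d_n=a_n-2a_{n-1}+a_{n-2}$.

Subscripts on $\Phi$ denote partial derivatives. Those of order $k$ are homogeneous of degree $1-k$. For $n\ge4$,
$$S_n=\int_0^1\!\!\int_0^1\Phi_{ij}(m-ue_i-ve_j)\,du\,dv.$$
The arguments are nonnegative vectors of total mass at least $n/2$, so fourth derivatives there are at most $8A/n^3$ in absolute value. Taylor's theorem gives
$$|S_n-T_n|\le\frac{16A}{n^3},\qquad T_n=\Phi_{ij}(m)-\tfrac12\Phi_{iij}(m)-\tfrac12\Phi_{ijj}(m).$$

Given $m$ and $i$, the index $j$ has distribution $(m-e_i)/(n-1)$. Euler's identity gives $\sum_zm_z\Phi_{iz}=0$ and $\sum_zm_z\Phi_{iiz}=-\Phi_{ii}$. Using also the exchangeability of $i$ and $j$,
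$$\mathbb E\Phi_{ij}=-\frac{\mathbb E\Phi_{ii}}{n-1},\qquad \mathbb E\Phi_{ijj}=\mathbb E\Phi_{iij}=-\frac{\mathbb E\Phi_{ii}+\mathbb E\Phi_{iii}}{n-1}.$$
The second derivatives cancel, leaving $\mathbb ET_n=\mathbb E\Phi_{iii}/(n-1)$. Hence
$$D_n=S_n-T_n+\frac{\Phi_{iii}(m)}{n-1}$$
has mean $d_n$ and satisfies $|D_n|\le18A/n^3$.

For $n=2,3$, put $D_n=S_n$, so that $|D_n|\le4$. For all $n\ge2$ we then have $|D_n|\le\eta K/n^3$ with certainty.

**Step 2: a series for $F(p)$.** The numbers $d_n$ are summable, so $a_n-a_{n-1}$ converges. Its limit equals that of $a_n/n$, which is $F(p)$ by the law of large numbers. Thus $a_k-a_{k-1}=F(p)-\sum_{n>k}d_n$. Averaging over $k=1,\dots,K$ gives
$$F(p)=\mathbb EF(m^{(K)}/K)+\sum_{n\ge2}\frac{\min\{n-1,K\}}K\,d_n.\tag{3}$$

**Step 3: the coin.** Independently choose $J=n\ge2$ with probability $\min\{n-1,K\}/n^3$. These probabilities sum to less than one. Otherwise set $J=0$, with $D_0=0$. Let
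$$X=F(m^{(K)}/K)+J^3D_J/K.$$
Step 1 gives $X\in[0,1]$, and (3) gives $\mathbb EX=F(p)$. Return heads with probability $X$. The expected number of samples is at most $K+K\sum_{n\ge2}n^{-2}\le2K$. ∎

### B.3 Proof of Theorem 4.2

**Smoothness.** On $[1-M,1+M]$, the function $\varphi$ and its first four derivatives are bounded by $M^{O(1)}$, and $-\varphi'\ge(1+M)^{-2}$. For $|m|>0$, put
$$r_m(z)=\frac{\sum_ym_y\ell(z,y)}{|m|},\qquad G(m,c)=\sum_zm_z\Big[\varphi\big(c+r_m(z)/\lambda\big)-1\Big].$$
At a probability vector $m$, every partial derivative of $r_m(z)$ of order at most four is bounded by an absolute constant.

Consider a partial derivative of $G$ of order at most four at $(m,c(m))$. It is an $m$-weighted average of derivatives of the bracket, plus at most four terms in which a derivative falls on a factor $m_z$. It is therefore bounded by $M^{O(1)}$, independently of $|\mathcal Y|$. Also $|\partial_cG|\ge(1+M)^{-2}$.

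By the implicit function theorem, the solution $c(m)$ of $G=0$ is $C^4$ near the simplex. Each of its partial derivatives of order one to four is a fixed polynomial in $1/\partial_cG$ and derivatives of $G$, so it is bounded by $M^{O(1)}$. Consequently Lemma 4.3 applies to $F(p)=w_p(y)/(2B)$, with $A=M^{O(1)}$ and $\eta=1/(2B(1+M))$. The same bounds give
$$|w_p(y)-w_{\hat p}(y)|\le M^{O(1)}\|p-\hat p\|_1.\tag{4}$$

**Samples.** Each round accepts with probability $1/(2B)$, and the output distribution is $\hat pw_{\hat p}$. By Wald's identity, the expected number of samples is at most $2B(1+2K)=M^{O(1)}$.

**Time.** A sample of size $n$ contains $n'\le\min\{n,|\mathcal Y|\}$ distinct sequences. Given the root $c(m)$, evaluating $\Phi(m)$ or one of the required derivatives takes $O(n'^2)$ operations. The distribution of $J$ gives
$$\mathbb E\min\{J,|\mathcal Y|\}^2=O(K\log|\mathcal Y|).$$

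The variable $X$ involves at most five roots and is Lipschitz in them with constant $(M+J)^{O(1)}$. Bisect the roots in $[1-M,1]$ only until the comparison of $X$ with a uniform random number is decided. This takes $O(\log(M+J))$ rounds in expectation. Including this factor in the last display multiplies the bound by $O(\log(M|\mathcal Y|))$. The total expected time is therefore polynomial in $M$, $L$ and $|\mathcal V|$.

**Risk.** Suppose $g(p)\ge\lambda/M$, and let $s=\Delta_p+g(p)$. Then $s/\lambda\ge1/M$ everywhere. Hence $c=(g(p)-\min r_p)/\lambda$ solves the normalizing equation, and $w_p=\lambda/s$. With $t=w_{\hat p}/w_p$, Lemma 3.1 gives
$$\frac{\mathcal E_\lambda(\hat pw_{\hat p},p)}\lambda=\sum_y d(p,\hat pt)=\mathrm{KL}(p\|\hat p)+\sum_yp\,(t-1-\log t)+\sum_y(\hat p-p)(t-1).$$
We have $t-1-\log t\le(t-1)^2/t$ and $1/t\le B(1+M)$. By (4), the last two sums are at most $M^{O(1)}\|p-\hat p\|_1^2$. Pinsker's inequality finishes the proof. ∎

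### B.4 Proof of Lemma 4.4

Let $s=\Delta_p+g$. On the support of $p$, let $v=\mu p/s$, a measure of total mass at most one. Define
$$\psi(t)=\sum_yv(y)\min\Big\{\frac{s(y)}t,\frac t{s(y)}\Big\}.$$
Then $\int_0^\infty\psi(t)\,dt/t\le2$, whereas $\int_\tau^\beta dt/t=16/\mu$. So some $t\in[\tau,\beta]$ has $\psi(t)\le\mu/8$.

Put $m=p(s\le t)$ and $Q=v(s\le t)$. Since $m=\mu^{-1}\sum_{s\le t}vs$,
$$m\le\frac{t\psi(t)}\mu\le\frac t8\qquad\text{and}\qquad m\le\frac{tQ}\mu.$$

Let $p'$ be $p$ conditioned on $s>t$. Every risk changes by at most $m$. Hence $\Delta_{p'}\ge s-\xi$, where $\xi=g+2m\le t/2$. On the support of $p'$, this gives $\Delta_{p'}\ge\tau/2$ and $s/\Delta_{p'}\le1+2\xi/s$. Therefore
$$\frac{\mu(1-m)}{\Lambda(p')}\le\sum_{s>t}v\Big(1+\frac{2\xi}s\Big)\le1-Q+\frac{2\xi\psi(t)}t\le1-Q+\frac{g\mu}{4t}+\frac Q2\le1+\frac\beta8.$$
As $m\le\beta/8$, it follows that $\Lambda(p')\ge\mu(1-\beta/4)$. ∎

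### B.5 Proof of Theorem 4.1

**(a)** Suppose $\lambda\le2$ and $g(p)\le4\delta$ for some $p$. Lemma 4.4 with $\mu=\lambda$ gives $\lambda_*\ge\lambda(1-\beta/4)$. This contradicts $\lambda_*=\lambda(1-\beta)$.

If $\lambda>2$, then (1) gives $g(p)\ge\lambda/2$. In both cases, $g(p)\ge\lambda\delta$ for every $p$. Apply Theorem 4.2 with $M=1/\delta$, which is at least $\max\{2,1/\lambda\}$.

**(b)** Choose $p$ with $\Lambda(p)>\lambda$, and choose $y_0$ in its support. By Lemma 3.1, a consistent sampling decoder leaves this support with positive probability. So there is a finite list of samples from the support after which it does so with positive probability.

Let $p'$ mix $p$, with weight $\lambda/4$, and the point mass at $y_0$. The same list has positive probability under $p'$. However, $p'(y_0)\ge3/4$ and $\Delta_{p'}(y_0)\le\lambda/4$, so $\Lambda(p')<\lambda$. The optimum for $p'$ never leaves the common support, a contradiction.

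**(c)** We construct two distributions that are hard to tell apart with certainty. The optimum leaves the support for only one of them.

*A distribution whose optimum leaves the support.* Let $\mu=\lambda_*(1-\beta/4)>\lambda$, and choose $p$ with $\Lambda(p)\ge\mu$. Lemma 4.4 with $g=0$ gives $p'$ such that $\Delta_{p'}\ge\beta e^{-16/\lambda}/2$ on its support and
$$\frac\lambda{\Lambda(p')}\le\frac{1-\beta}{1-\beta/2}\le1-\frac\beta2.$$
Let $\pi$ be the law of the last $L-k$ tokens under $p'$. Let $P$ consist of a uniform prefix $u\in\mathcal V^k$ followed by an independent suffix from $\pi$. Its support is $S=\mathcal V^k\times\operatorname{supp}\pi$.

Couple $P$ and $p'$ to have the same suffix. If $y\in S$ and $y'\in\operatorname{supp}p'$ share a suffix, then $\omega(k)\le\delta$ gives
$$\Delta_P(y)\ge\Delta_{p'}(y')-2\delta\ge(1-\beta/4)\Delta_{p'}(y').$$
Thus $\lambda/\Lambda(P)\le(1-\beta/2)/(1-\beta/4)\le1-\beta/4$. Every optimum for $P$ puts mass at least $\beta/4$ outside $S$.

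*Alternatives whose optima do not.* Fix $z_0\in\operatorname{supp}\pi$, and let $n=\lambda|\mathcal V|^k/4$. For $T\subseteq\mathcal V^k$ with $|T|\le n$, obtain $P_T$ from $P$ by making every prefix $u\notin T$ continue with $z_0$. Leave all other next-token distributions unchanged.

The sequences ending in $z_0$ have total $P_T$-mass at least $1-\lambda/4\ge3/4$. Since $\ell(y,y)=0$, each has risk at most $\delta+\lambda/4\le\lambda/2$. Hence $\Lambda(P_T)\le2\lambda/3$, and the optimum for $P_T$ is supported in $S$.

*Full support.* Mix each next-token distribution with the uniform distribution at weight $\sigma$. This gives full-support predictors $P^\sigma$ and $P_T^\sigma$. Let $q^\sigma$ and $q_T^\sigma$ be the decoder's output distributions on them, which are optimal.

As $\sigma\to0$, every limit point $q$ of $q^\sigma$ is optimal for $P$. Indeed, for every full-support $q'$, along the relevant subsequence,
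$$R_\lambda(q,P)\le\liminf R_\lambda(q^\sigma,P^\sigma)\le\lim R_\lambda(q',P^\sigma)=R_\lambda(q',P),$$
and such $q'$ approach the minimum risk. The same argument applies to $P_T$. Therefore $\liminf q^\sigma(S^c)\ge\beta/4$, while $q_T^\sigma(S^c)\to0$ for each $T$.

*Counting queries.* In a run with at most $n$ queries, all queried prefixes of length at least $k$ extend members of some $T$ with $|T|\le n$. The predictors $P^\sigma$ and $P_T^\sigma$ give identical answers throughout such a run. A union bound gives
$$q^\sigma(S^c)\le\Pr_{P^\sigma}[\text{more than }n\text{ queries}]+\sum_{|T|\le n}q_T^\sigma(S^c).$$
The finite sum tends to zero. For small $\sigma$, the expected number of queries on $P^\sigma$ is thus at least $\beta n/8=\beta\lambda|\mathcal V|^k/32\ge\delta|\mathcal V|^k$. ∎

### B.6 Proof of Theorem 5.1

**Upper bound.** Let $p_i$ be the law of window $i$, and let $e$ be the unit vector at a mode of $p_i$. The entries of $p_i-e/2$ sum to $1/2$, so Cauchy–Schwarz gives
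$$\max p_i-\|p_i\|_2^2=\tfrac14-\|p_i-e/2\|_2^2\le\lambda_c.$$
The average of the left side over windows is an upper bound on $\mathbb E_p\Delta_p$. By (1), $\lambda_*\le\lambda_c$ and $g(p)\ge\lambda-\lambda_c$. For $\lambda>\lambda_c\ge1/8$, apply Theorem 4.2 with $M=8\lambda/(\lambda-\lambda_c)$.

**Lower bound.** Split the positions into two halves. Let $p$ choose a half at random, fill it with zeros, and fill the other half with independent uniform tokens.

The word $0^N$ is a mode of every window, so $0^L$ minimizes $r_p$. In a window contained in one half, $0^N$ is more likely than every other word by exactly $1/2$. If $Z(y)$ counts the windows of this kind that differ from $0^N$ in $y$, then $\Delta_p(y)\ge Z(y)/(2L)$.

Given the choice of half, $Z$ has mean at least $4\lambda_c(L/2-N)$. Its variance is at most $2NL|\mathcal V|^{-N}\le L$, because each window overlaps fewer than $2N$ windows. By Chebyshev's inequality,
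$$Z\ge4\lambda_c(L/2-N)-L^{2/3}$$
with probability at least $1-L^{-1/3}$. Let $p^\circ$ be $p$ conditioned on this event. Conditioning changes each regret by at most $2L^{-1/3}$, so
$$\Delta_{p^\circ}\ge\lambda_c-O(N/L+L^{-1/3})\quad\text{throughout }\operatorname{supp}p^\circ.\tag{5}$$
This bounds $\lambda_*$ from below. For fixed $\lambda<\lambda_c$, the number $\delta$ stays bounded away from zero as $L$ grows. Apply Theorem 4.1(c) with $k=\lfloor\delta W\rfloor$. ∎

### B.7 Proof of Theorem 5.2

Set
$$\lambda'=\frac{\lambda+\lambda_c}2,\qquad\kappa=\frac{\lambda'-\lambda}{2\lambda'},\qquad\alpha=\frac{\lambda_c-\lambda}{10},\qquad h=\lfloor\alpha L\rfloor.$$
Let $\pi$ be the law of the middle $L-2h$ tokens under $p^\circ$. Consider any law $P$ of a sequence $(u,z,b^h)$ in which $u\in\mathcal V^h$ is uniform, $b\in\{0,1\}$ may depend on $u$, and $z\sim\pi$ is independent of $(u,b)$. Write $P(b=1)=1/2+\theta$ and $S=\mathcal V^h\times\operatorname{supp}\pi\times\mathcal V^h$.

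**A good output distribution often leaves $S$.** The two outer blocks meet at most $2h$ windows. Coupling with $p^\circ$ and using (5), we get $\Delta_P\ge\lambda_c-o(1)-4h/W\ge\lambda'$ on $S$. Thus $g(P)=0$. Lemma 3.1 and the log-sum inequality give
$$\mathcal E_\lambda(q,P)\ge d\Big(\lambda,\sum_Sq\Delta_P\Big)+\sum_{S^c}q\Delta_P.\tag{6}$$
Suppose $\mathcal E_\lambda(q,P)\le\varepsilon\le d(\lambda,(\lambda+\lambda')/2)$. Then $\lambda'q(S)\le(\lambda+\lambda')/2$, so $q(S^c)\ge\kappa$.

**Outputs outside $S$ reveal the sign of $\theta$.** Say that an output *guesses $1$* if more than half of the windows inside its last block equal $1^N$. Otherwise it guesses $0$.

Consider an output that guesses the less likely value of $b$, and replace its last block by the more likely value repeated $h$ times. At least half of the internal windows gain at least $2|\theta|$ in matching probability. No window crossing the block boundary loses, because $z$ and $b$ are independent. So for large $L$, the original output has regret at least $\alpha|\theta|/2$.

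Let $\theta_0=8\varepsilon/(\alpha\kappa)$, which is at most $1/8$ for small $c$. If $|\theta|\ge\theta_0$, then (6) bounds the probability of a wrong guess outside $S$ by $\kappa/4$. Let $E$ be the event that the output is outside $S$ and guesses $1$. We have shown that
$$q(E)\ge3\kappa/4\ \text{ if }\theta\ge\theta_0,\qquad q(E)\le\kappa/4\ \text{ if }\theta\le-\theta_0.\tag{7}$$

**(a)** Let $b=f(u)$, where the values $f(u)$ are drawn independently with bias $1/2+2\theta_0$ in one experiment and $1/2-2\theta_0$ in another. Use uniform next-token distributions at prefixes of probability zero.

By Chebyshev's inequality, $\theta$ is within $\theta_0$ of its mean except with probability at most $1/(4\theta_0^2|\mathcal V|^h)$. This is at most $\kappa/16$ when $\varepsilon\ge e^{-cL}$, $c$ is small and $L$ is large.

Suppose the decoder makes at most $n$ expected queries on every input, and stop it after $16n/\kappa$ queries. This changes the probability of $E$ by at most $\kappa/16$. By (7), that probability still differs by at least $\kappa/4$ between the two experiments.

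Each query reveals at most one value of $f$. The chain rule therefore bounds the KL divergence between the two transcripts by $O(n\theta_0^2/\kappa)$. Pinsker's inequality now gives $n\ge c/\varepsilon^2$.

**(b)** Take $b$ independent of $u$. Let $\hat p$ have $\theta=0$, and let $p_\pm$ have $\theta=\pm\theta_0$. Then $\mathrm{KL}(p_\pm\|\hat p)\le4\theta_0^2$. By (7), the single distribution $\mathcal D(\hat p)$ cannot have excess risk at most $\varepsilon$ for both $p_+$ and $p_-$. ∎

### B.8 Example for edit distance

Let $L=3m$, and let $p$ be uniform on $1^m0^{2m}$, $0^m2^m0^m$ and $0^{2m}3^m$. Consider an alignment of two of these strings.

If no two nonzero tokens are aligned, the $2m$ nonzero tokens each cost an edit. Otherwise, one of the strings has both its nonzero block and at least $m$ zeros unmatched. So the pairwise edit distances are at least $2m$.

Each of the three strings therefore has risk at least $4/9$, while $0^L$ has risk $1/3$. Hence $\lambda_*\ge\Lambda(p)\ge1/9$. ∎
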